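\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[square]{natbib}
\usepackage[a4paper, total={6.5in, 8.5in}]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\nn}{\mathcal{NN}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bF}{\bs F}
\newcommand{\bR}{\bs R}
\newcommand{\bQ}{\bs Q}
\newcommand{\bS}{\bs S}
\newcommand{\bL}{\bs L}
\newcommand{\bt}{\bs t}
\newcommand{\bnu}{\bs\nu}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{center}
\textbf{\Large Convex signed singular value networks: a short proof of universal approximation for isotropic polyconvex energies}
\end{center}
\begin{center}
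Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent Abstract:
This paper gives a short, self-contained proof of the theorem of Geuken, Kurzeja, Wiedemann and Mosler that convex signed singular value neural networks are polyconvex and approximate all frame-indifferent, isotropic polyconvex energies. The existing proof imports an approximation theorem for input convex networks and a characterization of isotropic polyconvexity. The latter rests in turn on a conjugation theory and on a convex hull computation in nine dimensions. None of these results is assumed here. Polyconvexity follows from a single doubly stochastic $4\times4$ matrix, and approximation follows from Dini's theorem applied to a chain of single neurons. One sequence of networks converges at every deformation gradient, and it converges uniformly on every compact set on which the energy is finite and continuous. Continuity, which the original statement leaves implicit, is shown to be necessary in general and automatic for the usual compressible energies.

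\medskip
\noindent Keywords: input convex neural networks, polyconvexity, signed singular values, universal approximation, doubly stochastic matrices

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Motivation for universal approximation in constitutive modeling}

Input convex neural networks (ICNNs) \citep{amos2017} make it possible to build polyconvexity into a learned hyperelastic energy \citep{klein2022,linden2023}. Such a design may also exclude admissible materials, and no amount of training can then recover them. \citet{geuken2025} showed that this does not happen for their convex signed singular value neural networks (CSSV-NNs): in the isotropic case, these are both polyconvex and universal.

Universality has since been established in neighboring settings. \citet{gammer2026} treats symmetric polyconvexity at small strains, and \citet{schneider2026} treats frame-indifferent energies without isotropy. Both use other architectures. The present work returns to CSSV-NNs and simplifies the proof of the original theorem.

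\subsection{Physical constraints on the energy}

Let $\R_\infty=\R\cup\{\infty\}$. The energies $\Psi\colon\R^{3\times3}\to\R_\infty$ under consideration are
\begin{enumerate}
\item frame-indifferent and isotropic, i.e.
\begin{equation}
\Psi(\bR\bF\bQ)=\Psi(\bF)\quad\forall\,\bF\in\R^{3\times3},\ \bR,\bQ\in\SO(3),
\end{equation}
\item and polyconvex \citep{ball1977}, i.e.
\begin{equation}
\Psi(\bF)=\widehat\Psi(\bF,\cof\bF,\det\bF)\quad\forall\,\bF\in\R^{3\times3}
\label{eq:polyconvex}
\end{equation}
for some convex, lower semicontinuous $\widehat\Psi\colon\R^{3\times3}\times\R^{3\times3}\times\R\to\R_\infty$.
\end{enumerate}
No growth condition or differentiability is required.

\subsection{Challenge of a short and self-contained proof}

The theorem makes two claims: every CSSV-NN satisfies these constraints, and every energy that satisfies them is a limit of CSSV-NNs. \citet{geuken2025} obtain the first from \citep{wiedemann2026}, which builds on \citep{mielke2005}. They reduce the second to \citep{huang2021}. The aim here is to prove both claims directly, with the following main points:
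\begin{itemize}
\item A doubly stochastic $4\times4$ matrix that yields the polyconvexity criterion by Jensen's inequality
\item One recursion that covers the ReLU and Softplus activations in closed form
\item A monotone limit that handles arbitrary compact sets, infinite values and symmetrization at once
\item The exact condition on a compact set under which uniform approximation is possible
\end{itemize}
Apart from the singular value decomposition, only three textbook facts are used.
\begin{enumerate}
\item[(F1)] A doubly stochastic matrix, i.e.~a non-negative square matrix whose rows and columns each sum to one, is a convex combination of permutation matrices \citep{birkhoff1946}.\footnote{The usual proof is brief. An entry in $(0,1)$ is never the only such entry in its row or column, so these entries, if there are any, contain a cycle that moves alternately along rows and columns. Adding $\pm\eta$ alternately along the cycle, with small $\eta$ of either sign, shows that the matrix is not a vertex of the polytope of doubly stochastic matrices.}
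\item[(F2)] A convex, lower semicontinuous function $\R^d\to\R_\infty$ is the supremum of its affine minorants. It is continuous in the interior of the set where it is finite \citep[Theorems~12.1 and~10.1]{rockafellar1970}.
\item[(F3)] If continuous real functions on a compact set increase pointwise to a continuous real function, they converge uniformly (Dini's theorem).
\end{enumerate}

Section~\ref{sec:criterion} recalls two earlier approaches to isotropic polyconvexity and develops a third. Section~\ref{sec:network} defines the networks, and Section~\ref{sec:uat} completes the proof of the theorem. Section~\ref{sec:scope} discusses the role of continuity, and Section~\ref{sec:conclusion} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Characterizing frame-indifferent, isotropic polyconvex functions}\label{sec:criterion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Isotropic energies are naturally written in singular values, whereas polyconvexity refers to minors. The following approaches connect the two descriptions. The first two serve only for comparison.

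\subsection{Approach 1: Polyconvexity based on monotonicity}

The classical criterion of \citet{ball1977} asks for a symmetric convex function of the singular values, their pairwise products and the determinant that is non-decreasing in its first six arguments. It is sufficient but not necessary \citep{mielke2005}. It does not cover CSSV-NNs, which are subject to no such monotonicity constraint.

\subsection{Approach 2: Polyconvexity based on conjugation}

\citet{wiedemann2026} removed the monotonicity by passing to signed singular values, as \citet{dacorogna1993} had done in two dimensions. They introduce a singular value polyconvex conjugation, prove a duality theorem for it and identify it with a Legendre--Fenchel conjugation (Lemmas~3.2--3.5, Theorem~3.6 and Lemma~3.8 of the preprint). Their geometric input is \citep[Proposition~3.4]{mielke2005}, an explicit computation of the extreme points of the convex hull of all entrywise products of two rotations.

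\subsection{Approach 3: Polyconvexity based on a doubly stochastic matrix}

The four sign vectors with product one,
\begin{equation*}
\bt_1=(1,1,1),\quad \bt_2=(1,-1,-1),\quad \bt_3=(-1,1,-1),\quad \bt_4=(-1,-1,1),
\end{equation*}
are the vertices of a regular tetrahedron. They satisfy
\begin{equation}
\sum_{i=1}^4\bt_i=\bs 0,\qquad \sum_{i=1}^4\bt_i\otimes\bt_i=4\,\bs I,\qquad \diag(\bt_i)\in\SO(3).
\label{eq:tetra}
\end{equation}
Let $\Pi_3$ be the group of the $24$ matrices $\bs P\diag(\bt_i)$, where $\bs P$ is a $3\times3$ permutation matrix. Each element permutes $\bt_1,\dots,\bt_4$ and is determined by this permutation, because these vectors span $\R^3$. Since $4!=24$, \emph{every permutation of $\bt_1,\dots,\bt_4$ is induced by exactly one element of $\Pi_3$.}

Every $\bF\in\R^{3\times3}$ has a singular value decomposition
\begin{equation}
\bF=\bR\diag(\bnu)\,\bQ,\qquad \bR,\bQ\in\SO(3),\quad\bnu\in\R^3.
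\label{eq:svd}
\end{equation}
The possible vectors $\bnu$ of \emph{signed singular values} are those for which $|\nu_1|,|\nu_2|,|\nu_3|$ are the singular values and $\nu_1\nu_2\nu_3=\det\bF$. They form one orbit of $\Pi_3$. Thus $\Psi(\bF)=\widetilde\Psi(\bnu)$ is a one-to-one correspondence between frame-indifferent, isotropic energies $\Psi$ and $\Pi_3$-invariant functions $\widetilde\Psi\colon\R^3\to\R_\infty$. Set
\begin{equation}
\bnu^*=(\nu_2\nu_3,\ \nu_1\nu_3,\ \nu_1\nu_2),\qquad m(\bnu)=(\bnu,\ \bnu^*,\ \nu_1\nu_2\nu_3)\in\R^7.
\end{equation}
\citet{geuken2025} list the quadratic terms in reverse order, which only relabels the network inputs. With the present order,
\begin{equation}
m(\bS\bnu)=(\bS\bnu,\ \bS\bnu^*,\ \nu_1\nu_2\nu_3)\quad\forall\,\bS\in\Pi_3.
\label{eq:equivariance}
\end{equation}
This is clear for permutations, and for sign changes it follows from $\bt_i^*=\bt_i$. Finally, write $\dg\bs A=(A_{11},A_{22},A_{33})$ and collect the principal minors of $\bF$ in
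\begin{equation}
p(\bF)=(\dg\bF,\ \dg\cof\bF,\ \det\bF),\qquad\text{so that}\quad p(\diag(\bnu))=m(\bnu).
\end{equation}

\begin{lemma}[\textbf{Principal minors as a convex combination}]\label{lem:minors}
If $\bF$ has signed singular values $\bnu$, then $p(\bF)$ is a convex combination of the points $m(\bS\bnu)$, $\bS\in\Pi_3$.
\end{lemma}

\begin{proof}
With $\bR,\bQ$ from \eqref{eq:svd}, define the linear map $\bL\bs y=\dg(\bR\diag(\bs y)\,\bQ)$ on $\R^3$ and the $4\times4$ matrix
\begin{equation}
D_{ij}=\tfrac14\,\bigl(1+\bt_i\cdot\bL\bt_j\bigr)=\tfrac14\,\Bigl(1+\tr\bigl(\diag(\bt_i)\,\bR\diag(\bt_j)\,\bQ\bigr)\Bigr).
\label{eq:D}
\end{equation}
The matrix under the trace is a rotation, so its trace has the form $1+2\cos\varphi\ge-1$. Hence $D_{ij}\ge0$. All rows and columns sum to one because $\sum_i\bt_i=\bs 0$. By (F1), there are weights $w_{\bS}\ge0$, $\bS\in\Pi_3$, with sum one such that $D_{ij}=\sum_{\bS:\,\bS\bt_j=\bt_i}w_{\bS}$. The first two identities in \eqref{eq:tetra} now give
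\begin{equation*}
\bL\bt_j=\sum_{i=1}^4D_{ij}\,\bt_i=\sum_{\bS\in\Pi_3}w_{\bS}\,\bS\bt_j\quad\text{for all }j,\qquad\text{hence}\quad \bL=\sum_{\bS\in\Pi_3}w_{\bS}\,\bS.
\end{equation*}
The cofactor is multiplicative and fixes rotations, so $\cof\bF=\bR\diag(\bnu^*)\,\bQ$. With \eqref{eq:equivariance}, we obtain
\begin{equation*}
p(\bF)=(\bL\bnu,\ \bL\bnu^*,\ \nu_1\nu_2\nu_3)=\sum_{\bS\in\Pi_3}w_{\bS}\,m(\bS\bnu).\qedhere
\end{equation*}
\end{proof}

\begin{theorem}[\textbf{Polyconvexity criterion of \citet{wiedemann2026}}]\label{thm:criterion}
A frame-indifferent, isotropic energy $\Psi$ is polyconvex if and only if $\widetilde\Psi=\overline\Psi\circ m$ for some convex, lower semicontinuous $\overline\Psi\colon\R^7\to\R_\infty$.
\end{theorem}

\begin{proof}
Given $\widehat\Psi$ as in \eqref{eq:polyconvex}, take $\overline\Psi(\bs a,\bs b,\delta)=\widehat\Psi(\diag(\bs a),\diag(\bs b),\delta)$. Conversely, given $\overline\Psi$, take
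\begin{equation}
\widehat\Psi(\bs A,\bs B,\delta)=\sup_{\bR,\bQ\in\SO(3)}\overline\Psi\bigl(\dg(\bR\bs A\bQ),\ \dg(\bR\bs B\bQ),\ \delta\bigr).
\label{eq:lift}
\end{equation}
This function is convex and lower semicontinuous, being a supremum of such functions. At $(\bF,\cof\bF,\det\bF)$, the term under the supremum is $\overline\Psi(p(\bR\bF\bQ))$. The matrices $\bR\bF\bQ$ and $\bF$ have the same signed singular values $\bnu$, so Lemma~\ref{lem:minors} and convexity give
\begin{equation*}
\overline\Psi(p(\bR\bF\bQ))\le\max_{\bS\in\Pi_3}\overline\Psi(m(\bS\bnu))=\Psi(\bF).
\end{equation*}
Equality holds when $\bR\bF\bQ=\diag(\bnu)$, which proves \eqref{eq:polyconvex}.
\end{proof}

\begin{remark}
That $\bL$ lies in the convex hull of $\Pi_3$ is the result of \citet[Proposition~3.4]{mielke2005}, quoted here from the account in \citep{wiedemann2026}. The latter paper also uses the supremum \eqref{eq:lift}, for linear $\overline\Psi$. The inequalities $D_{ij}\ge0$ are not new either: they say that the diagonal of a rotation lies in the tetrahedron \citep{horn1954}. For the link between (F1) and reflection groups, see \citep{mccarthy2002}, and for the analogous treatment of convex functions of eigenvalues, see \citep{davis1957}. The simplification has two parts. Reading \eqref{eq:D} as a doubly stochastic matrix leaves no convex hull to be computed, and applying \eqref{eq:lift} to $\overline\Psi$ itself makes conjugation unnecessary.
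\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Convex signed singular value neural networks for isotropic hyperelasticity}\label{sec:network}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let the activation $g$ be either ReLU, $g(s)=\max\{s,0\}$, or Softplus, $g(s)=\ln(1+e^s)$, applied componentwise. An ICNN with input $\bs x\in\R^7$, $n$ hidden layers and a scalar linear output is given by $\bs z_0=\bs 0$ and
\begin{equation}
\begin{aligned}
\bs z_{i+1}&=g\bigl(\bs W_i^{(z)}\bs z_i+\bs W_i^{(x)}\bs x+\bs b_i\bigr),\qquad i=0,\dots,n-1,\\
\nn(\bs x)&=\bs W_n^{(z)}\bs z_n+\bs W_n^{(x)}\bs x+b_n,
\end{aligned}
\end{equation}
where all $\bs W_i^{(z)}$ have non-negative entries. Since $g$ is convex and non-decreasing, induction over the layers shows that $\nn$ is convex. The CSSV-NN of \citet{geuken2025} and its energy are
\begin{equation}
\overline\Psi{}^{\nn}(\bs a,\bs b,\delta)=\frac1{24}\sum_{\bS\in\Pi_3}\nn(\bS\bs a,\bS\bs b,\delta),\qquad
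\Psi^{\nn}(\bF)=\overline\Psi{}^{\nn}(m(\bnu))=\frac1{24}\sum_{\bS\in\Pi_3}\nn(m(\bS\bnu)).
\label{eq:cssv}
\end{equation}
The function $\overline\Psi{}^{\nn}$ is convex and finite, and $\overline\Psi{}^{\nn}\circ m$ is $\Pi_3$-invariant. By Theorem~\ref{thm:criterion}, \emph{every network energy $\Psi^{\nn}$ is frame-indifferent, isotropic and polyconvex.} It is also continuous, because its convex representative \eqref{eq:lift} is finite by compactness of $\SO(3)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Universal approximation of frame-indifferent, isotropic polyconvex functions}\label{sec:uat}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first write down a network for a maximum of finitely many affine functions and then pass to a monotone limit. For ReLU, the recursion below goes back to \citet{chen2019}; see also \citep{huang2021,park2026}. For Softplus, the same recursion produces exactly a log-sum-exp function, the smooth maximum used for convex approximation by \citet{calafiore2020}. Hence no error has to be tracked through the layers.

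\begin{lemma}[\textbf{Chain of single neurons}]\label{lem:chain}
Let $n\ge1$ and let $\ell_0,\dots,\ell_n\colon\R^7\to\R$ be affine. The ICNN
\begin{equation}
z_0=0,\qquad z_i=g\bigl(z_{i-1}+n\,(\ell_{i-1}-\ell_i)\bigr)\quad(i=1,\dots,n),\qquad \nn=\frac{z_n}{n}+\ell_n
\label{eq:chain}
\end{equation}
equals $\max_i\ell_i$ for ReLU and $\frac1n\ln\sum_ie^{n\ell_i}$ for Softplus. In both cases, $0\le\nn-\max_i\ell_i\le\frac{\ln(n+1)}{n}$ on $\R^7$.
\end{lemma}

\begin{proof}
Put $s_i=z_i+n\ell_i$, so that $s_0=n\ell_0$ and $\nn=s_n/n$. The recursion reads $s_i=n\ell_i+g(s_{i-1}-n\ell_i)$. This means $s_i=\max\{s_{i-1},n\ell_i\}$ for ReLU and $e^{s_i}=e^{s_{i-1}}+e^{n\ell_i}$ for Softplus, which gives both formulas. The estimate holds because a sum of $n+1$ positive terms lies between its largest term and $n+1$ times that term.
\end{proof}

\begin{theorem}[\textbf{Universal approximation theorem, cf.~\citep[Theorem~3]{geuken2025}}]\label{thm:uat}
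Let $\overline\Psi\colon\R^7\to\R_\infty$ be convex and lower semicontinuous with $\Pi_3$-invariant $\overline\Psi\circ m$, and let $\Psi(\bF)=\overline\Psi(m(\bnu))$. For either activation, there is a sequence of CSSV-NNs such that
\begin{equation}
\Psi_n^{\nn}(\bF)\to\Psi(\bF)\quad\forall\,\bF\in\R^{3\times3}.
\label{eq:pointwise}
\end{equation}
The convergence is uniform on every compact $K\subset\R^{3\times3}$ for which $\Psi|_K$ is finite and continuous. In particular, if $V\subset\R^3$ is compact and $(\overline\Psi\circ m)|_V$ is finite and continuous, then for every $\varepsilon>0$ and all large $n$
\begin{equation}
\sup_{\bnu\in V}\,\bigl|\overline\Psi{}_n^{\nn}(m(\bnu))-\overline\Psi(m(\bnu))\bigr|<\varepsilon.
\label{eq:uniform}
\end{equation}
\end{theorem}

\begin{proof}
Identified with their coefficients, the affine minorants of $\overline\Psi$ form a subset of $\R^8$. Choose a dense sequence $\ell_0,\ell_1,\dots$ in this subset. Then $\sup_i\ell_i=\overline\Psi$ by (F2). Let $\Psi_n^{\nn}$ be the energy \eqref{eq:cssv} of the network \eqref{eq:chain}. By Lemma~\ref{lem:chain}, it differs everywhere by at most $\ln(n+1)/n$ from the continuous ReLU energy
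\begin{equation*}
M_n(\bF)=\frac1{24}\sum_{\bS\in\Pi_3}\,\max_{i\le n}\ell_i(m(\bS\bnu)).
\end{equation*}
As $n\to\infty$, each of the $24$ maxima increases to $\overline\Psi(m(\bS\bnu))=\Psi(\bF)$. Hence $M_n$ increases pointwise to $\Psi$, and by (F3) it does so uniformly on $K$. The choice $K=\{\diag(\bnu):\bnu\in V\}$ gives \eqref{eq:uniform}.
\end{proof}

By Theorem~\ref{thm:criterion}, every frame-indifferent, isotropic polyconvex energy is of the form required in Theorem~\ref{thm:uat}. By Section~\ref{sec:network}, all approximating energies have these three properties. This completes the proof of both claims.

\begin{remark}
The estimate \eqref{eq:uniform} by itself needs neither Lemma~\ref{lem:minors} nor Theorem~\ref{thm:criterion}, since $M_n(\diag(\bnu))$ is visibly continuous in $\bnu$. In \citep{geuken2025}, it is deduced from the theorem of \citet{huang2021} on a cube, an extension of that theorem to arbitrary compact sets and an error estimate over the $24$ transformed inputs. The monotone limit replaces all three steps.
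\end{remark}

\begin{remark}
The implementation in \citep{geuken2025} has no direct connection from the input to the output, i.e.~$\bs W_n^{(x)}=\bs 0$. Theorem~\ref{thm:uat} also holds under this restriction. In the $n$-th network, replace $\ell_n$ by the constant $-n$. On any bounded set, $-n\le\ell_0$ for large $n$, so the proof applies with $M_{n-1}$ in place of $M_n$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Scope of the theorem}\label{sec:scope}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Theorem~3 of \citep{geuken2025} states \eqref{eq:uniform} assuming only that the energy is finite on $V$. Continuity enters its proof through Lemma~2 of that paper. Since a uniform limit of continuous functions is continuous, Theorem~\ref{thm:uat} covers \emph{every} pair $(\overline\Psi,V)$ for which the original conclusion is true. This section shows that finiteness implies continuity in the usual situations, but not always. It is not needed for the proof above.

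\subsection{Energies that are finite on an open set}

\begin{lemma}[\textbf{Automatic continuity}]
Let $\overline\Psi\colon\R^7\to\R_\infty$ be convex and lower semicontinuous. If $\overline\Psi\circ m$ is finite in a neighborhood of $\bnu$, then it is continuous at $\bnu$.
\end{lemma}

\begin{proof}
Let $\bs c_1,\dots,\bs c_8$ be the corners of an axis-parallel cube in this neighborhood with center $\bnu$. Since $m$ is affine in each variable, $m(\bnu)=\frac18\sum_km(\bs c_k)$. For the same reason, an affine function $\ell$ that vanishes at all $m(\bs c_k)$ satisfies $\ell\circ m\equiv0$, so all its coefficients are zero. Thus the $m(\bs c_k)$ span a seven-dimensional simplex with barycenter $m(\bnu)$. By convexity, $\overline\Psi$ is finite on this simplex, and (F2) applies.
\end{proof}

Consequently, the original statement holds as printed whenever the set on which the energy is finite is open. This includes all real-valued energies and all energies that are finite exactly for $\det\bF>0$.

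\subsection{An energy that is finite but unbounded on a compact set}

The function
\begin{equation}
\overline\Psi(\bs a,\bs b,\delta)=\sup_{\bs y\in\R^3}\bigl(2\,\bs y\cdot\bs a-\delta\,|\bs y|^2\bigr)=
\begin{cases}
|\bs a|^2/\delta&\text{if }\delta>0,\\
0&\text{if }\delta=0\text{ and }\bs a=\bs 0,\\
\infty&\text{else}
\end{cases}
\end{equation}
is convex and lower semicontinuous as a supremum of linear functions, and $\overline\Psi\circ m$ is $\Pi_3$-invariant. On the compact segment $V=\{(s,s,s):0\le s\le1\}$, the energy equals $3/s$ for $s>0$ and $0$ for $s=0$. It is finite but unbounded there, whereas every network is bounded on $V$. Hence \eqref{eq:uniform} fails for every network and every $\varepsilon$, and continuity cannot be omitted. The pointwise convergence \eqref{eq:pointwise} remains valid.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:conclusion}
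%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The universal approximation theorem for CSSV-NNs was derived from textbook facts, together with the polyconvexity criterion on which it rests. The $24$ symmetries of the network are the permutations of the vertices of a tetrahedron. Polyconvexity therefore reduces to Birkhoff's theorem and the bound $\tr\bR\ge-1$ for rotations. Universality reduces to Dini's theorem, because a chain of single neurons accumulates the affine minorants of the target one at a time. The argument gives a single sequence of networks for all admissible compact sets. Like the original proof, it gives no bound on the network size needed for a prescribed accuracy.

\end{document}
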